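# The Exact Sample Cost of Group-Blindness in Finite-Sample and Distribution-Free Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-free fairness guarantee costs data even when the most accurate classifier is already fair. We ask how much more it costs when the classifier may not use the sensitive attribute.

We first determine the smallest unfairness level that can be guaranteed at a given accuracy. The formula is non-asymptotic, holds at every distribution and for any number of groups, and has the sharp leading constant at high confidence.

The formula reveals a cost of group-blindness that rates of convergence do not detect. For $K$ groups of equal size, blindness multiplies the required sample size by $(1+\sqrt2\Delta)^2\in[1,4]$. Here $\Delta$ is the largest ratio $\|v\|_2/\|v\|_1$ among the linear relations $\sum_a v_aP_a=0$ between the groups' feature distributions. One algorithm attains this cost without knowing the distribution. Consequently, deleting an irrelevant proxy for the sensitive attribute can quadruple the data needed, while a suitable proxy with $L\gg\log K$ values, however weak, makes blindness nearly free. We also obtain exact minimax trade-off curves between excess risk and fairness for two groups on a finite feature space.

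## 1 Introduction

Fairness guarantees are most useful when they hold at the available sample size and without assumptions on the data. Often they must also be delivered by a *group-blind* classifier, which has no access to the sensitive attribute at decision time.

Hou and Zhang (2024) studied these two requirements together. They call an algorithm $(\alpha,\delta)$-fair if the unfairness of its output exceeds $\alpha$ with probability at most $\delta$. They identify two costs of blindness: the Lagrange multiplier $\lambda^*$ of the fairness constraint can be large, and the sensitive attribute must be predicted from the other features. Both costs enter their excess risk bounds through $\lambda^*$, and both vanish when $\lambda^*=0$.

It is therefore tempting to conclude that blindness is free when the Bayes classifier is already fair and ignores the attribute. But an algorithm must still rule out nearby distributions under which that classifier is unfair. When the sample shows a disparity by chance, a group-aware algorithm can cancel it with a tiny adjustment. A group-blind algorithm may have no such adjustment available. This leads to the following question.

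> *Exactly how many samples does a fairness guarantee require, and how does group-blindness change this number?*

Consider demographic parity with $K$ groups of equal size, and let the optimal fair classifier accept a fraction $q$ of each group. Require fairness and near-optimal risk, each with probability $1-\delta$. As $\alpha\to0$ and then $\delta\to0$, the necessary and sufficient sample size is

$$
N\sim\frac{4Kq(1-q)\log(1/\delta)}{\alpha^2}\,\big(1+\sqrt2\,\Delta\big)^2,
\qquad
\Delta=\max\Big\{\|v\|_2:\ \|v\|_1\le1,\ \sum_a v_aP_a=0\Big\},
\tag{1}
$$

where $P_a$ is the law of the classifier's input in group $a$. In the group-aware scenario $\Delta=0$. In the group-blind scenario the last factor reaches $4$ exactly when two groups have the same features in distribution.

The paper makes three contributions.

1. We characterize the smallest certifiable unfairness level at every distribution and every target risk (Theorem 1). The result covers five standard fairness notions, both scenarios and any number of groups. Its remainder does not depend on the feature space.
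2. We prove (1) and extend it to unequal groups and the other notions, with an algorithm that does not know the distribution (Theorem 5). The smallest cost achievable with a proxy taking $L$ values is governed by a Gelfand width of the $\ell_1$ ball, as in compressed sensing (Corollary 2).
3. For two groups, we show that disclosure of the attribute by a fraction $\alpha$ of individuals removes the factor $4$ (Corollary 3). We also compute limiting minimax excess risks in both scenarios (Corollary 4).

### 1.1 Related Works

Finite-sample, distribution-free fairness was obtained from order statistics by Li, Zou and Zhang (2023). Hou and Zhang (2024) extended it to the group-blind scenario. For equality of opportunity with two groups, they proved minimax lower bounds under smoothness and margin conditions. Their algorithm requires $\alpha$ to exceed twice a deviation bound in both scenarios, and our results show when this doubling is necessary. More recently, Bastian et al. (2026) gave PAC-Bayesian fairness bounds and Than (2026) gave a worst-case lower bound on disparity. None of these results has sharp constants.

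Lipton et al. (2018) observed that blind fair classifiers may rely on irrelevant proxies; see also Divol and Gaucher (2024). In those works the proxy corrects a disparity in the population. Here it corrects sampling noise, so it matters even when the population has no disparity.

The closest optimality results come from data-driven optimization. Van Parys et al. (2021) and Bennouna and Van Parys (2021) identify the least conservative bounds on an expected cost with a prescribed failure probability. The latter show, on finite sample spaces, that a variance penalty is optimal when this probability decays subexponentially. That penalty is the first of the two statistical terms in our formula. The factor in (1) comes from the second term, which arises when several constraints face the same unlucky sample. Andrews and Chen (2025) relate certified decisions in general to confidence sets.

Several of our tools are borrowed. The algorithm combines mixtures of classifiers (Agarwal et al., 2018), empirical variance bounds (Maurer and Pontil, 2009), and a safety test with a fallback (Thomas et al., 2019). The lower bound extends the two-point argument of Hou and Zhang with an intermediate distribution, a classical device in hypothesis testing (Blahut, 1974). The distribution-by-distribution benchmark follows identity testing (Valiant and Valiant, 2017).

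| Property | Li et al. (2023) | Hou and Zhang (2024) | This paper |
|---|---|---|---|
| Finite-sample, distribution-free fairness | yes | yes | yes |
| Group-blind scenario | no | yes | yes |
| Lower bound over all algorithms | no | worst case, $K=2$ | every distribution, every $K$ |
| Sharp leading constant | no | no | yes |

*Table 1: Comparison with the closest work on fair classification.*

**Organization.** Section 2 sets up the problem. Section 3 gives the general formula, the algorithm and the lower bound. Section 4 derives the cost of group-blindness, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 Model Set-up

We observe $N$ independent copies of $(X,A,Y)\sim P$. The features $X$ lie in a Borel set $\mathcal X\subset\mathbb R^d$, the sensitive attribute $A$ lies in $[K]$, and $Y\in\{0,1\}$. The classifier's input is $Z=(X,A)$ in the group-aware scenario and $Z=X$ in the group-blind scenario. The attribute is available during training in both.

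A randomized classifier is a measurable function $f$ with values in $[0,1]$, which predicts $1$ with probability $f(Z)$. Its risk is $\mathcal R(f)=\mathbb E[Y+(1-2Y)f(Z)]$.

Fix disjoint *cells* $E_1,\dots,E_m$, $m\ge2$, each an event determined by $(A,Y)$. We consider only distributions with $p_j=P(E_j)>0$ for all $j$. Let $P_j$ be the law of $Z$ given $E_j$, and let $\mu(f)=(\int f\,dP_j)_{j\in[m]}$.

**Definition 1 (Unfairness Measure).** Let $\kappa_1,\dots,\kappa_\ell\in[-1,1]^m$ be a family of *contrasts* that is closed under negation, each with coordinates summing to zero. The unfairness of $f$ is
$$\mathcal U(f)=\max_{k\in[\ell]}\kappa_k^\top\mu(f).$$

Demographic parity (DP), equality of opportunity (EOO) and predictive equality (PE) use the cells $\{A=a\}$, $\{A=a,Y=1\}$ and $\{A=a,Y=0\}$, respectively. Their contrasts are the differences $e_a-e_b$, $a\neq b$, of basis vectors. Equalized odds and overall accuracy equality use all $2K$ cells. For $K=2$, Definition 1 includes the four binary measures of Hou and Zhang. For $K>2$ we compare groups in pairs, whereas they compare each group with the pooled population.

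**Definition 2 ($(\alpha,\delta)$-Fair Algorithm).** A possibly randomized algorithm with output $\hat f$ is $(\alpha,\delta)$-fair if $Q^N(\mathcal U_Q(\hat f)\le\alpha)\ge1-\delta$ for every distribution $Q$.

**Definition 3 (Smallest Certifiable Level).** For $r\ge\min_f\mathcal R(f)$, let $\alpha_N^*(P,r)$ be the infimum of those $\alpha$ for which some $(\alpha,\delta)$-fair algorithm satisfies
$$P^N\big(\mathcal R_P(\hat f)\le r\big)\ge1-\beta.$$

Fairness is required under every distribution, and accuracy only under $P$. A lower bound on $\alpha^*_N$ therefore applies even to algorithms designed with full knowledge of $P$.

### 2.2 Notation

Throughout, $\delta,\beta\in(0,1/4]$, and
$$z_\delta=\sqrt{2\log(1/\delta)},\qquad \epsilon_\delta=z_\delta/\sqrt N,\qquad \epsilon=\epsilon_\delta+\epsilon_\beta,$$
with $z_\beta$ and $\epsilon_\beta$ defined in the same way. Let $d_j(f)$ be the standard deviation of $f$ under $P_j$. For $v\in\mathbb R^m$, put
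$$u_v(f)=v^\top\mu(f),\qquad \sigma_v(f)=\Big(\sum_j v_j^2\,d_j(f)^2/p_j\Big)^{1/2}.$$
Thus $\sigma_v(f)/\sqrt N$ is the asymptotic standard error of the empirical version of $u_v(f)$.

Let $\Sigma_\ell$ be the probability simplex in $\mathbb R^\ell$. For $\pi\in\Sigma_\ell$, put $\kappa_\pi=\sum_k\pi_k\kappa_k$. The subscripts $k$ and $\pi$ on $u$ and $\sigma$ stand for $\kappa_k$ and $\kappa_\pi$. We write $\mathcal F_r=\{f:\mathcal R(f)\le r\}$ and $\bar\sigma=(\sum_j1/p_j)^{1/2}$. Constants $C$ depend only on $m$, $\ell$ and a positive lower bound on $p_{\min}=\min_jp_j$.

## 3 A Unified Framework for Certifiable Fairness

The results of this section hold in both scenarios. We state the formula first, and then the upper and lower bounds that prove it.

### 3.1 The Smallest Certifiable Level

For $s,t\ge0$, define
$$
S^{s,t}_\pi(f)=s\sum_k\pi_k\sigma_k(f)+t\,\sigma_\pi(f),
\qquad
\Lambda(r;s,t)=\max_{\pi\in\Sigma_\ell}\ \min_{f\in\mathcal F_r}\big\{u_\pi(f)+S_\pi^{s,t}(f)\big\}.
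\tag{2}
$$

**Theorem 1 (Smallest Certifiable Level).** For every $P$, $r$ and $N$,
$$
\big|\alpha^*_N(P,r)-\Lambda(r;\epsilon_\delta,\epsilon_\beta)\big|
\le C\left(\sqrt{\frac{\log\log\frac1{\delta\beta}}{N}}+\epsilon^{3/2}\right).
$$

The remainder is $o(\epsilon)$ whenever $\delta\beta\to0$ and $\epsilon\to0$. This holds uniformly over distributions with $p_{\min}$ bounded below, so $P$ may change with $N$.

**Remark 1.** The two terms of $S^{s,t}_\pi$ average in different orders. Fairness must hold under every alternative distribution, and each constraint has its own worst alternative. The first term therefore averages standard errors. Accuracy must survive one unlucky sample, which all the constraints share. The second term therefore averages the contrasts first, and they can cancel. Group-blindness limits this cancellation.

For two groups the formula simplifies.

**Proposition 1 (Binary Sensitive Attribute).** Suppose the contrasts are $\pm\kappa$, and write $u=u_\kappa$ and $\sigma=\sigma_\kappa$. Then
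$$
\Lambda(r;s,t)=\max_{\pm}\ \min_{f\in\mathcal F_r}\Big\{s\,\sigma(f)+\big(t\,\sigma(f)\pm u(f)\big)_+\Big\}.
$$

The two signs may have different minimizers, and neither needs to be fair. The algorithm below lets the data choose a mixture.

### 3.2 Post-processing Algorithm

The input is a list $\mathcal H=\{f_1,\dots,f_H\}$ of black-box classifiers, chosen independently of the data. For $w\in\Sigma_H$, write $f_w=\sum_iw_if_i$. Let $n_j$ be the number of observations in cell $j$, and let $n_{\min}=\min_jn_j$. We write $\hat{\mathcal R}$ for the empirical risk, $\hat\mu$ for the cell means, and $\hat d_j^{\,2}$ for the unbiased sample variances.

> **Algorithm 1 (Certified Mixture).**
>
> **Input:** the data, the list $\mathcal H$, the level $\alpha$ and the tolerance $\delta$.
>
> **Step 1.** If $n_{\min}<2$, output the constant $1/2$. Otherwise set $x=\log\{(\ell+m)H/\delta\}$ and $\bar d_j(f)=\hat d_j(f)+\sqrt{2x/(n_j-1)}$.
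>
> **Step 2.** For $k\in[\ell]$ and $i\in[H]$, compute
> $$B_{ki}=\kappa_k^\top\hat\mu(f_i)+\Big(2x\sum_j\kappa_{kj}^2\,\bar d_j(f_i)^2/n_j\Big)^{1/2}+\frac{x}{3n_{\min}}.$$
>
> **Step 3.** Minimize $\hat{\mathcal R}(f_w)$ over $w\in\Sigma_H$ subject to $\max_k(Bw)_k\le\alpha$.
>
> **Output:** $f_w$ if this linear program is feasible, and the constant $1/2$ otherwise.

Ties are broken by any fixed measurable rule.

#### 3.2.1 Fairness Guarantee

**Theorem 2 (Fairness Guarantee).** For every $N$, every $\alpha\ge0$ and every list, Algorithm 1 is $(\alpha,\delta)$-fair.

#### 3.2.2 Risk Analysis

Let $\epsilon_H=\sqrt{\log(2H)/N}$. If some mixture of the list has risk at most $r$, define
$$
\Lambda_{\mathcal H}(r)=\max_{\pi\in\Sigma_\ell}\ \min_{w:\,\mathcal R(f_w)\le r}\ \sum_iw_i\big\{u_\pi(f_i)+S_\pi^{\epsilon_\delta,\epsilon_\beta}(f_i)\big\}.
$$

**Theorem 3 (Risk Upper Bound).** Suppose $\epsilon+\epsilon_H\le1/C$ and $\alpha\ge\Lambda_{\mathcal H}(r)+C(\epsilon_H+\epsilon^2)$. Then, with probability at least $1-\beta$, Step 3 is feasible and
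$$\mathcal R(\hat f)\le r+C(\epsilon_\beta+\epsilon_H).$$

The upper bound in Theorem 1 follows because $\mathcal F_r$ contains a nearly optimal list of at most $\lceil z_\delta+z_\beta\rceil^\ell$ classifiers, whatever the feature space. That list depends on $P$. Theorem 5 and Corollary 4 use lists that do not.

### 3.3 Lower Bound

**Theorem 4 (Lower Bound).** Let $c_0=\sqrt{2\log(4\ell)}$, $s=(z_\delta-c_0)_+/\sqrt N$ and $t=(z_\beta-c_0)_+/\sqrt N$. Then
$$\alpha_N^*(P,r)\ge\Lambda(r;s,t)-C\epsilon^{3/2}.$$

The proof moves away from $P$ twice. The first move reaches a distribution $M$ under which the algorithm must usually still output a member of $\mathcal F_r$. From $M$, it reaches $\ell$ distributions such that every member of $\mathcal F_r$ is unfair under at least one of them.

## 4 Applications to the Cost of Group-Blindness

### 4.1 Sample Size for Vanishing Excess Risk

We now fix $P$ and let $\alpha\to0$. The following assumption plays the role of the usual condition that the decision boundary has no mass.

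**Assumption 1.** The problem $\min\{\mathcal R(f):\mathcal U(f)=0\}$ has an almost surely unique solution $f^*$, which takes values in $\{0,1\}$.

Say that a sequence of algorithms *attains* $\gamma$ if it is $(\gamma/\sqrt N,\delta)$-fair and, for some $r_N\to\mathcal R(f^*)$,
$$P^N\big(\mathcal R(\hat f)\le r_N\big)\ge1-\beta\quad\text{for all large }N.$$
Let $\gamma^*$ be the infimum of the attainable values. Then $(\gamma^*/\alpha)^2$ is the sample size needed for vanishing excess risk at a small level $\alpha$.

The relevant object is the space of linear relations between the cell distributions,
$$\mathcal N=\Big\{v\in\operatorname{span}(\kappa_1,\dots,\kappa_\ell):\ \sum_jv_jP_j=0\Big\}.$$
For $v\in\mathcal N$, no change to the classifier can move $u_v$. Define $\sigma_*=\max_k\sigma_k(f^*)$ and
$$
\Gamma=\max_{\pi:\ \kappa_\pi\in\mathcal N}\Big\{z_\delta\sum_k\pi_k\sigma_k(f^*)+z_\beta\,\sigma_\pi(f^*)\Big\}.
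$$

**Theorem 5 (Cost of Group-Blindness).** Let $c_1=\sqrt{2\log\{2m(\ell+m)\}}$. Under Assumption 1,
$$|\gamma^*-\Gamma|\le2c_1\sigma_*.$$
Moreover, Algorithm 1, with a list learned from $\lceil\sqrt N\rceil$ of the observations, attains every $\gamma>\Gamma+2c_1\sigma_*$. It uses no knowledge of $P$, $\mathcal N$ or $\beta$.

Putting equal weights on $\kappa_k$ and $-\kappa_k$ gives the first of the bounds
$$\sigma_*z_\delta\le\Gamma\le\sigma_*(z_\delta+z_\beta),$$
and the triangle inequality gives the second. The first is an equality if $\mathcal N=\{0\}$. This always holds for group-aware DP, EOO and PE, where the $P_j$ are mutually singular. For these notions and two groups of any sizes, $\Gamma=\sigma_*(z_\delta+z_\beta\mathbf 1\{P_1=P_2\})$. With more groups, intermediate values occur.

**Corollary 1 (Groups of Equal Size).** Consider DP, EOO or PE with $p_1=\dots=p_K=p$, under Assumption 1. Suppose the common rate $q=\int f^*dP_a$ lies in $(0,1)$, and define $\Delta$ as in (1). Then
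$$
\left|\frac{\gamma^*}{\sqrt{2q(1-q)/p}}-\big(z_\delta+\sqrt2\,\Delta\,z_\beta\big)\right|\le6\sqrt{\log K}.
$$
Moreover $\Delta\le1/\sqrt2$, with equality if and only if $P_a=P_b$ for some $a\ne b$.

Taking $\beta=\delta$ gives (1), and the approximation is accurate once $\log(1/\delta)\gg\log K$. If instead $\delta$ is fixed and $\beta\to0$, then $\gamma^*$ stays bounded when $\Delta=0$ and diverges when $\Delta>0$.

| Relation spanning $\mathcal N$ | $\Delta$ | $(1+\sqrt2\Delta)^2$ |
|---|---|---|
| None | $0$ | $1$ |
| $P_1+P_4=P_2+P_3$ (two attributes acting additively) | $1/2$ | $2.91$ |
| $2P_3=P_1+P_2$ (one group is a mixture) | $\sqrt6/4$ | $3.48$ |
| $P_1=P_2$ | $1/\sqrt2$ | $4$ |

*Table 2: The sample-size factor for simple relations between groups.*

### 4.2 Irrelevant Proxies

In general $f^*$, and hence $q$, can differ between the two scenarios. The following model removes that difference.

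**Example 1 (Irrelevant Proxy).** Let $X=(X_0,W)$, where $(X_0,Y)$ is independent of $(W,A)$. Suppose $\eta(X_0)=P(Y=1\mid X_0)$ differs from $1/2$ almost surely. Then $f^*=\mathbf 1\{\eta(X_0)>1/2\}$ is the Bayes classifier in both scenarios. It is exactly fair, and it ignores both $A$ and the proxy $W$. We consider DP, EOO or PE, and assume $q\in(0,1)$.

**Corollary 2 (Value of a Proxy).** In Example 1, let $A$ be uniform on $[K]$ and let $W$ take $L$ values. Then
$$
\lim_{\beta=\delta\to0}\big(\gamma^{*\rm blind}/\gamma^{*\rm aware}\big)^2=(1+\sqrt2\Delta)^2,
$$
where $\Delta$ is computed from the kernel of the matrix $T_{la}=P(W=l\mid A=a)$. For $2\le L<K$,
$$
\inf_T\Delta\ \asymp\ \min\left\{1,\sqrt{\frac{\log(eK/L)}{L}}\right\}
$$
with absolute constants. This order is attained by matrices $T$ whose entries are arbitrarily close to $1/L$.

Without the proxy, the cost is $4$. It is also $4$ if $W$ merely merges the groups into fewer categories. In contrast, a suitable noisy proxy with $L\gg\log K$ values brings the cost close to $1$. The strength of the proxy does not appear because it is held fixed as $\alpha\to0$.

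### 4.3 Binary Sensitive Attributes

Theorem 1 also covers groups that differ by an amount comparable to $\alpha$. Our first application describes the passage from the factor $4$ to the factor $1$.

**Corollary 3 (Partial Disclosure).** In Example 1, take $K=2$ and fix the laws of $(X_0,Y)$ and $A$. Let $W=A$ with probability $\tau$, independently of everything else, and let $W=0$ otherwise. If $\tau\to0$, $\delta\beta\to0$ and $\epsilon\to0$, then in the group-blind scenario
$$
\alpha^*_N\big(P,\mathcal R(f^*)+\tau\big)=\sigma_*\epsilon_\delta+(\sigma_*\epsilon_\beta-\tau)_++o(\epsilon).
$$

For $\beta=\delta$, the sample-size factor is therefore $\max\{1,\,2\alpha/(\alpha+\tau)\}^2$. It reaches $1$ exactly at $\tau=\alpha$.

Our second application is the worst-case excess risk. Consider DP with $K=2$ on a fixed finite set $\mathcal X$ with at least two points. For an algorithm and a distribution $P$, take the $(1-\delta)$-quantile of
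$$\mathcal R_P(\hat f)-\min\{\mathcal R_P(f):\mathcal U_P(f)\le\alpha\}.$$
Let $\mathcal E_N$ be the infimum over $(\alpha,\delta)$-fair algorithms of the supremum of this quantile over all $P$ with $p_1=p_2=1/2$.

**Corollary 4 (Exact Trade-off Between Excess Risk and Fairness).** If $\delta\to0$, $\epsilon_\delta\to0$ and $\alpha/\epsilon_\delta\to\rho\in(0,\infty)$, then
$$
\mathcal E_N^{\rm aware}\to\frac{(1-\rho)_+}{2},\qquad \mathcal E_N^{\rm blind}\to\frac1{2+\rho}.
$$

The group-aware excess risk vanishes beyond a finite threshold, while the group-blind excess risk is positive for every $\rho$. The second limit is a sharp counterpart, for DP, of the term $\alpha^{-1}N^{-1/2}\wedge1$ that Hou and Zhang found for EOO.

## 5 Discussion

Group-blindness has a statistical cost that remains when the distribution is known to the designer and the fairness constraint is inactive. For small $\alpha$, this cost is determined by the linear relations among the groups' feature distributions.

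The results have two limitations. First, the constants are sharp only at high confidence. At $\delta=\beta=0.05$, the additive error in Corollary 1 exceeds the main term, and the exact value of $\gamma^*$ remains open.

Second, Theorem 1 measures the cost of guaranteeing fairness, and not the cost of learning a good list. Theorem 5 and Corollary 4 show that learning adds nothing to first order in their settings. Uniformly over nonparametric classes it does add a cost, as the lower bounds of Hou and Zhang show. It would be interesting to find sharp constants when the two costs are comparable.

# Supplement

## A Auxiliary Results and Proof of Proposition 1

We use Hoeffding's inequality and the following known results. Items (T2), (T4) and (T5) are in Boucheron et al. (2013).

- **(T1)** (Sion, 1958.) Consider a function on a product of two compact convex sets. If it is convex and lower semicontinuous in the minimizing variable, and concave and upper semicontinuous in the maximizing variable, then $\min\max=\max\min$.
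- **(T2)** A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $v$, exceeds $\sqrt{2vx}+bx/3$ with probability at most $e^{-x}$.
- **(T3)** (Maurer and Pontil, 2009, Theorem 10.) For $n\ge2$ i.i.d. variables in $[0,1]$ with standard deviation $d$, each of $d-\hat d$ and $\hat d-d$ exceeds $\sqrt{2x/(n-1)}$ with probability at most $e^{-x}$.
- **(T4)** A sum of $m$ independent standard exponential variables exceeds $m+\sqrt{2my}+y$ with probability at most $e^{-y}$.
- **(T5)** If a closed set has standard Gaussian measure at least $1/2$, its closed Euclidean $z$-neighborhood has measure at least $1-\frac12e^{-z^2/2}$.
- **(T6)** (Kashin, 1977; Garnaev and Gluskin, 1984; see Foucart et al., 2010.) For $1\le L<K$, the infimum of $\max\{\|v\|_2:v\in V,\|v\|_1\le1\}$ over subspaces $V\subset\mathbb R^K$ of codimension at most $L$ is of order $\min\{1,\sqrt{\log(eK/L)/L}\}$, with absolute constants.

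We give classifiers the weak topology of $L^2(P_Z)$. Then $\mathcal F_r$ is convex and compact. Since $P_j\le P_Z/p_j$, the maps $u_v$ are continuous, as is $\mathcal R$. Each $\sigma_v$ is convex and lower semicontinuous.

The quantity $\sigma_v(f)$ is a seminorm in each of $v$ and $f$, and $\sigma_v(f)\le\bar\sigma\|v\|_\infty\|f\|_\infty$. Hence
$$
|S^{s,t}_\pi(f)-S^{s,t}_{\pi'}(f)|\le\bar\sigma(s+t)\|\pi-\pi'\|_1.
\tag{A.1}
$$
Also $0\le\Lambda(r;s,t)\le m+\bar\sigma(s+t)$. For the first inequality, choose $\pi$ with $\kappa_\pi=0$.

**Lemma A.1.** Let $\Pi\subset\Sigma_\ell$ be compact and convex with $\ell_1$-diameter at most $D$, and let $\pi\in\Pi$. Then some $f\in\mathcal F_r$ satisfies
$$\max_{\pi'\in\Pi}u_{\pi'}(f)+S_\pi^{s,t}(f)\le\Lambda(r;s,t)+\bar\sigma(s+t)D.$$

*Proof.* Apply (T1) to $(f,\pi')\mapsto u_{\pi'}(f)+S^{s,t}_\pi(f)$, which is affine in $\pi'$. By (A.1), its max-min value is at most the right side. ∎

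*Proof of Proposition 1.* Write $\kappa_\pi=\pm\theta\kappa$ with $\theta\in[0,1]$. The objective in (2) becomes $s\sigma(f)+\theta\{t\sigma(f)\pm u(f)\}$. For each sign, exchange the maximum over $\theta$ with the minimum over $f$ by (T1). ∎

## B Proofs of Theorems 2 and 3

Conditionally on the cell memberships, the observations are independent, and the inputs in cell $j$ have law $P_j$.

*Proof of Theorem 2.* Fix any distribution and condition on the memberships. Constants have unfairness zero, so we may assume $n_{\min}\ge2$.

Apply (T3) to the $mH$ pairs $(j,i)$ and (T2) to the $\ell H$ pairs $(k,i)$. With probability at least $1-(m+\ell)He^{-x}=1-\delta$, we have $d_j(f_i)\le\bar d_j(f_i)$ and $u_k(f_i)\le B_{ki}$ for all indices. On this event, every feasible $w$ satisfies $\mathcal U(f_w)\le\max_k(Bw)_k\le\alpha$. ∎

**Lemma B.1.** Fix a classifier $f$ and $y>0$, and condition on memberships with $n_{\min}\geq1$. Put $y'=(\sqrt y+\sqrt{2m})^2$. With probability at least $1-e^{-y}$, for all $v$ with $\|v\|_\infty\le1$,
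$$
v^\top\{\hat\mu(f)-\mu(f)\}\le\Big(2y'\sum_jv_j^2d_j(f)^2/n_j\Big)^{1/2}+\frac{y'}{3n_{\min}}.
$$

*Proof.* Define $y_j\ge0$ by
$$|\hat\mu_j(f)-\mu_j(f)|=d_j(f)\sqrt{2y_j/n_j}+y_j/(3n_j).$$
The $y_j$ are independent. By (T2), each is stochastically dominated by $\log2$ plus a standard exponential variable. By (T4), with probability at least $1-e^{-y}$,
$$\sum_jy_j\le m\log2+m+\sqrt{2my}+y\le y'.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.* Put $y=\log\{(2m+3)H/\beta\}$ and $\omega=\epsilon+\epsilon_H$. Then
$$\sqrt{2x/N}\le\epsilon_\delta+C\epsilon_H,\qquad\sqrt{2y'/N}\le\epsilon_\beta+C\epsilon_H.$$
By Hoeffding's inequality, (T3) and Lemma B.1, the following hold for all $i$ and $j$ with probability at least $1-\beta$:

1. $n_j/N\ge p_j-\sqrt{y/(2N)}$. Since $\omega$ is small, this gives $n_j\ge2$ and $N/n_j\le(1+C\omega)/p_j$.
2. $\hat d_j(f_i)\le d_j(f_i)+\sqrt{2y/(n_j-1)}$, and hence $\bar d_j(f_i)\le d_j(f_i)+C\omega$.
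3. The conclusion of Lemma B.1 holds for $f_i$.
4. $|\hat{\mathcal R}(f_i)-\mathcal R(f_i)|\le\sqrt{y/(2N)}$.

On this event, for all $\pi$ and $i$,
$$
\begin{aligned}
\sum_k\pi_kB_{ki}
&\le u_\pi(f_i)+(\epsilon_\beta+C\epsilon_H)\{\sigma_\pi(f_i)+C\omega\}
+(\epsilon_\delta+C\epsilon_H)\Big\{\sum_k\pi_k\sigma_k(f_i)+C\omega\Big\}+C\omega^2\\
&\le u_\pi(f_i)+S_\pi^{\epsilon_\delta,\epsilon_\beta}(f_i)+C(\epsilon_H+\epsilon^2).
\end{aligned}
$$
By (T1),
$$
\min_{w:\,\mathcal R(f_w)\le r}\max_k(Bw)_k=\max_\pi\min_{w:\,\mathcal R(f_w)\le r}\pi^\top Bw\le\Lambda_{\mathcal H}(r)+C(\epsilon_H+\epsilon^2)\le\alpha.
$$
So Step 3 has a feasible point with risk at most $r$. By item 4, the output has risk at most $r+\sqrt{2y/N}$. ∎

## C Proof of Theorem 4

**Lemma C.1.** Let $0<s<s_0$ and $0<b<1$. Let $M$ and $Q$ be probability measures with $dM=(1+\xi)\,dQ$, where
$$|\xi|\le bs/s_0,\qquad\mathbb E_Q\xi^2\le(1-b)s^2.$$
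If an event $V$ satisfies $Q^N(V)\le e^{-Ns_0^2/2}$, then $M^N(V)\le e^{-N(s_0-s)^2/2}$. The event may involve independent auxiliary randomness.

*Proof.* Put $\theta=s_0/s>1$. For $|\xi'|\le b/\theta$, we have $(1+\xi')^{\theta-2}\le1/(1-b)$. Since $\mathbb E_Q\xi=0$, Taylor's formula gives
$$\mathbb E_Q(1+\xi)^\theta\le1+\theta(\theta-1)s^2/2.$$
By Hölder's inequality,
$$M^N(V)\le e^{N(\theta-1)s^2/2}\,Q^N(V)^{1-1/\theta}\le e^{-N(s_0-s)^2/2}.\qquad∎$$

*Proof of Theorem 4.* Put $b=\sqrt\epsilon$. If $b>1/2$, then $\Lambda(r;s,t)\le C\epsilon^{3/2}$ and there is nothing to prove. Assume $b\le1/2$.

**Construction of the alternatives.** Let $\mathcal T$ be the set of functions $h(X,A,Y)$ that vanish outside $\bigcup_jE_j$ and satisfy
$$\mathbb E[h\mid E_j]=0\ \text{ for all }j,\qquad\mathbb Eh^2\le1,\qquad|h|\le1/b.$$
This set is convex and weakly compact in $L^2(P)$. For $\|v\|_\infty\le1$, put
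$$\psi_v(f)=\sum_jv_j\mathbf 1_{E_j}\{f(Z)-\mu_j(f)\}/p_j.$$
Then $\mathbb E\psi_v(f)^2=\sigma_v(f)^2$ and $|\psi_v(f)|\le1/p_{\min}$. So $\psi_v(f)/\{\sigma_v(f)+b/p_{\min}\}$ belongs to $\mathcal T$, and
$$
\max_{h\in\mathcal T}\mathbb E[\psi_v(f)h]\ge\sigma_v(f)-b/p_{\min}.
\tag{C.1}
$$

For $h,g_1,\dots,g_\ell\in\mathcal T$, define
$$dM=\{1+(1-b)th\}\,dP,\qquad dQ_k=\{1+(1-b)(th+sg_k)\}\,dP.$$
Since $s+t\le b^2$, these densities are at least $1-b$. They define probability measures with the same cell probabilities as $P$.

Let $\pi$ attain $\Lambda(r;s,t)$, and write $u_k^{Q}$ for $u_k$ computed under $Q$. Then
$$
\sum_k\pi_ku_k^{Q_k}(f)=u_\pi(f)+(1-b)\Big\{t\,\mathbb E[\psi_{\kappa_\pi}(f)h]+s\sum_k\pi_k\mathbb E[\psi_{\kappa_k}(f)g_k]\Big\}.
$$
By (C.1), the maximum of this expression over $(h,g_1,\dots,g_\ell)$ is at least
$$u_\pi(f)+S^{s,t}_\pi(f)-(\bar\sigma+1/p_{\min})\,b\epsilon.$$
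The expression is affine and weakly continuous in $f$, and also in $(h,g_1,\dots,g_\ell)$. By (T1), we can fix $h,g_1,\dots,g_\ell$ so that
$$
\max_ku_k^{Q_k}(f)\ge\Lambda(r;s,t)-C\epsilon^{3/2}\qquad\text{for all }f\in\mathcal F_r.
\tag{C.2}
$$

**Derivation of the lower bound.** Suppose $\alpha$ is smaller than the right side of (C.2), and that an $(\alpha,\delta)$-fair algorithm satisfies $P^N(\hat f\notin\mathcal F_r)\le\beta$. Let
$$V_0=\{\hat f\notin\mathcal F_r\},\qquad V_k=\{u_k^{Q_k}(\hat f)>\alpha\}\quad(k\in[\ell]).$$
By (C.2), these events cover the sample space.

If $s>0$, apply Lemma C.1 with $Q=Q_k$, $s_0=\epsilon_\delta$ and
$$\xi=-\frac{(1-b)sg_k}{1+(1-b)(th+sg_k)}.$$
Its conditions hold because $|\xi|\le s/b\le bs/\epsilon_\delta$ and $\mathbb E_{Q_k}\xi^2\le(1-b)s^2$. Since $Q_k^N(V_k)\le\delta$, we obtain $M^N(V_k)\le e^{-c_0^2/2}=1/(4\ell)$.

If $s=0$, then every $Q_k$ equals $M$, and $\bigcup_{k\ge1}V_k=\{\mathcal U_M(\hat f)>\alpha\}$ has probability at most $\delta$. In both cases, $M^N(\bigcup_{k\ge1}V_k)\le1/4$.

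Likewise $M^N(V_0)\le1/4$. For $t>0$ this follows from Lemma C.1 with $Q=P$, $\xi=(1-b)th$, and $(t,\epsilon_\beta)$ in place of $(s,s_0)$. For $t=0$ it holds because $M=P$.

The whole sample space thus has $M^N$-probability at most $1/2$, a contradiction. ∎

## D Proof of Theorem 1

Write $\Lambda=\Lambda(r;\epsilon_\delta,\epsilon_\beta)$. For the $s$ and $t$ of Theorem 4, we have $\Lambda(r;s,t)\ge\Lambda-2c_0\bar\sigma/\sqrt N$. Since $\log\log\frac1{\delta\beta}\ge1$, the lower bound follows.

For the upper bound, put $n=\lceil z_\delta+z_\beta\rceil$. Intersect $\Sigma_\ell$ with the closed grid cubes of side $1/n$ in $[0,1]^\ell$. This covers it by $H\le n^\ell$ nonempty compact convex sets $\Pi_i$, each of $\ell_1$-diameter at most $\ell/n$. Since $\epsilon/n\le N^{-1/2}$, Lemma A.1 and (A.1) give $f_i\in\mathcal F_r$ with
$$u_\pi(f_i)+S_\pi^{\epsilon_\delta,\epsilon_\beta}(f_i)\le\Lambda+2\bar\sigma\ell/\sqrt N\qquad\text{for all }\pi\in\Pi_i.$$
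For this list,
$$\Lambda_{\mathcal H}(r)\le\Lambda+C/\sqrt N,\qquad\epsilon_H\le C\sqrt{N^{-1}\log\log\tfrac1{\delta\beta}}.$$

Every mixture of the list lies in $\mathcal F_r$, so the output has risk at most $r$ whenever Step 3 is feasible. If $\epsilon+\epsilon_H\le1/C$, Theorems 2 and 3 give the upper bound. Otherwise the remainder in Theorem 1 is bounded below by a positive constant. The bound then follows from $\alpha^*_N\le m$ and $\Lambda\ge0$ after enlarging $C$. ∎

## E Proof of Theorem 5

We use the following consequence of Assumption 1:
$$
\mathcal U(f_N)\to0\ \text{ and }\ \limsup_N\mathcal R(f_N)\le\mathcal R(f^*)
\quad\Longrightarrow\quad f_N\to f^*\text{ in }L^2(P_Z).
\tag{E.1}
$$
Indeed, every weak limit point of $(f_N)$ is exactly fair and optimal, so it equals $f^*$. Since $f^*$ takes values in $\{0,1\}$, we get $\mathbb E|f_N-f^*|=\mathbb E(1-2f^*)(f_N-f^*)\to0$.

### E.1 Lower Bound

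Suppose $\gamma$ is attained, with risk levels $r_N$. Theorem 4 gives $\sqrt N\Lambda(r_N;s,t)\le\gamma+o(1)$.

Let $\pi$ attain $\Gamma$, so that $u_\pi\equiv0$. Apply Lemma A.1 to
$$\Pi=(1-N^{-1/4})\pi+N^{-1/4}\Sigma_\ell.$$
This set contains $\pi$ and has diameter at most $2N^{-1/4}$. Moreover $\max_{\pi'\in\Pi}u_{\pi'}(f)=N^{-1/4}\mathcal U(f)$. We obtain $f_N\in\mathcal F_{r_N}$ with
$$
N^{1/4}\mathcal U(f_N)+(z_\delta-c_0)_+\sum_k\pi_k\sigma_k(f_N)+(z_\beta-c_0)_+\sigma_\pi(f_N)\le\gamma+o(1).
$$
All three terms are nonnegative, so $\mathcal U(f_N)\to0$. By (E.1), $f_N\to f^*$. Passing to the limit gives $\gamma\ge\Gamma-2c_0\sigma_*\ge\Gamma-2c_1\sigma_*$.

### E.2 Upper Bound

**Construction of the list.** Fix nested finite partitions $\mathcal G_n$ of the input space that generate its Borel sets, where $\mathcal G_n$ has at most $n$ atoms. Let $\mathcal F^{(n)}$ be the set of classifiers that are constant on the atoms of $\mathcal G_n$. Take $n=\lceil\log N\rceil$.

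Set aside a pilot sample of size $\lceil\sqrt N\rceil$, and mark its empirical quantities with a tilde. If a pilot cell is empty, use any list. Otherwise proceed as follows.

Let $f_0$ minimize $\tilde{\mathcal R}$ over $\mathcal F^{(n)}$ subject to $\tilde{\mathcal U}(f)\le N^{-1/5}$.

Choose $g_1,\dots,g_m\in\mathcal F^{(n)}-\frac12$ so that, for every $g\in\mathcal F^{(n)}-\frac12$, the vector $\tilde\mu(g)$ is a combination of the $\tilde\mu(g_i)$ with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). To obtain one, choose among the vectors $\tilde\mu(g)$ a basis of their span with maximal absolute determinant, apply Cramer's rule, and pad with zeros.

With $\zeta=N^{-1/6}$, the list consists of the $2m$ classifiers
$$(1-\zeta)f_0+\zeta\big(\tfrac12\pm g_i\big),\qquad i\in[m].$$
Run Algorithm 1 on the remaining observations. Theorem 2, applied conditionally on the pilot sample, gives fairness.

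**Step 1: the list approaches $f^*$.** The expected $\ell_1$ error of a histogram with $n$ bins and $\tilde N$ observations is at most $\sqrt{n/\tilde N}$. Hence $\tilde{\mathcal R}-\mathcal R$ and $\tilde\mu-\mu$ are $o_P(N^{-1/5})$, uniformly over $\mathcal F^{(n)}$.

Consider the linear map $Uf=(u_k(f))_{k\in[\ell]}$. The images under $U$ of the $\mathcal G_n$-measurable functions form an increasing sequence of subspaces of $\mathbb R^\ell$. By martingale convergence, their union is dense in the image of all bounded functions. They therefore equal that image from some index $n_0$ on.

Fix $\nu\in(0,1)$. The functions $\mathbb E[(1-\nu)f^*+\nu/2\mid\mathcal G_n]$ take values in $[\nu/2,1-\nu/2]$, and their images under $U$ tend to zero. We can make them exactly fair by subtracting $\mathcal G_{n_0}$-measurable functions whose supremum norms tend to zero. So some $\mathcal F^{(n_1)}$ contains an exactly fair classifier with risk at most $\mathcal R(f^*)+\nu$.

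That classifier satisfies the pilot constraint with probability tending to one. Since $\nu$ is arbitrary,
$$\mathcal R(f_0)\le\mathcal R(f^*)+o_P(1),\qquad\mathcal U(f_0)=O_P(N^{-1/5})=o_P(\zeta).$$
By (E.1), every member of the list converges to $f^*$ in $L^2(P_Z)$, in probability.

**Step 2: directions outside $\mathcal N$ can be corrected.** Let $V_1$ be the orthogonal complement of $\mathcal N$ in the span of the contrasts. For nonzero $v\in V_1$, the functional $u_v$ is nonzero and is a combination of the $u_k$. It is therefore nonzero on some $\mathcal G_{n_0}$-measurable function. Hence there is $c>0$, depending on $P$, with
$$\max_{g\in\mathcal F^{(n_0)}-1/2}u_v(g)\ge c\|v\|_2\qquad(v\in V_1).$$
By the spanner property and the uniform convergence of $\tilde\mu$,
$$m\max_i|u_v(g_i)|\ge\{c-o_P(1)\}\|v\|_2,$$
uniformly over $v\in V_1$. Also $|u_v(f_0)|=O(\mathcal U(f_0))\|v\|_2=o_P(\zeta)\|v\|_2$, uniformly.

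Let $v(\pi)$ be the projection of $\kappa_\pi$ on $V_1$. Then $u_\pi=u_{v(\pi)}$, and this functional vanishes on constants. With probability tending to one,
$$
\min_{f\in\mathcal H}u_\pi(f)\le-\frac{c\zeta}{2m}\|v(\pi)\|_2\qquad\text{for all }\pi.
\tag{E.2}
$$

**Step 3: the remaining noise.** Let $\xi_N=\sqrt N\{\hat\mu(f^*)-\mu(f^*)\}$. Condition on the pilot sample, and use Step 1, Chebyshev's inequality and (T3). For each member $f_i$ of the list, this gives
$$
\sqrt NB_{ki}=\sqrt Nu_k(f_i)+\kappa_k^\top\xi_N+\sqrt{2x}\,\sigma_k(f^*)+o_P(1).
\tag{E.3}
$$
Since $H=2m$, we have $\sqrt{2x}\le z_\delta+c_1$.

By the central limit theorem, $\xi_N$ converges in law to $DG$, where $G$ is standard normal in $\mathbb R^m$ and $D=\operatorname{diag}(d_j(f^*)/\sqrt{p_j})$. The closed set
$$\{g\in\mathbb R^m:\max_k\kappa_k^\top Dg\le c_1\sigma_*\}$$
has Gaussian measure at least $1-\ell e^{-c_1^2/2}\ge1/2$. By (T5), $G$ lies within distance $z_\beta$ of this set with probability at least $1-\beta/2$. Since $\|D\kappa_\pi\|_2=\sigma_\pi(f^*)$, on that event
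$$\max_\pi\{\kappa_\pi^\top DG-z_\beta\sigma_\pi(f^*)\}\le c_1\sigma_*.$$
The left side is continuous in $DG$. So, for every $\nu>0$, with probability at least $1-\beta/2-o(1)$,
$$
\kappa_\pi^\top\xi_N\le z_\beta\sigma_\pi(f^*)+c_1\sigma_*+\nu\qquad\text{for all }\pi.
\tag{E.4}
$$

**Step 4: feasibility.** Combine (T1) with (E.2)–(E.4). With probability at least $1-\beta/2-o(1)$,
$$
\sqrt N\min_w\max_k(Bw)_k\le\max_\pi\Big\{S_\pi^{z_\delta,z_\beta}(f^*)-\frac{cN^{1/3}}{2m}\|v(\pi)\|_2\Big\}+2c_1\sigma_*+2\nu.
$$
By compactness of $\Sigma_\ell$, the maximum on the right converges to the maximum of $S_\pi^{z_\delta,z_\beta}(f^*)$ over $\{v(\pi)=0\}$, which is $\Gamma$.

If $\gamma>\Gamma+2c_1\sigma_*$, the program at level $\gamma/\sqrt N$ is thus feasible with probability at least $1-\beta/2-o(1)$. Its output then has risk at most $\mathcal R(f_0)+\zeta\le\mathcal R(f^*)+o_P(1)$. Letting $r_N$ decrease to $\mathcal R(f^*)$ slowly enough shows that $\gamma$ is attained. ∎

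## F Proofs of the Corollaries

*Proof of Corollary 1.* Since $f^*$ is binary and exactly fair, $d_a(f^*)^2=q(1-q)$ for every $a$. Hence
$$\sigma_*=\sqrt{2q(1-q)/p},\qquad\sigma_k(f^*)=\sigma_*,\qquad\sigma_v(f^*)=\sigma_*\|v\|_2/\sqrt2.$$
The convex hull of the contrasts $e_a-e_b$ is $\{v:\sum_av_a=0,\ \|v\|_1\le2\}$. Every relation $\sum_av_aP_a=0$ has $\sum_av_a=0$. Therefore $\Gamma=\sigma_*(z_\delta+\sqrt2\Delta z_\beta)$. Here $m=K$ and $\ell+m=K^2$, so $2c_1=2\sqrt{2\log(2K^3)}\le6\sqrt{\log K}$.

Finally, let $\sum_av_a=0$ and $\|v\|_1=1$. The positive and negative parts of $v$ each have $\ell_1$ norm $1/2$. Thus $\|v\|_2^2\le1/2$, with equality exactly when $v=(e_a-e_b)/2$ for some $a\ne b$. ∎

*Proof of Corollary 2.* In the blind scenario, $P_a$ is the product of a law of $X_0$ that does not depend on $a$ and the $a$th column of $T$. So $\mathcal N=\ker T$. In the aware scenario, $\mathcal N=\{0\}$. The limit follows from Corollary 1.

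The kernel of $T$ has codimension at most $L$, so (T6) gives the lower bound on $\Delta$.

For the upper bound, choose an $(L-1)\times K$ matrix $J$ whose kernel attains the order in (T6). For small $\nu>0$, set
$$T_{la}=\frac1L+\nu J_{la}\quad(l<L),\qquad T_{La}=\frac1L-\nu\sum_{l<L}J_{la}.$$
The columns of $T$ are probability vectors. If $Tv=0$, summing the rows gives $\sum_av_a=0$, and then $Jv=0$. Replacing $L-1$ by $L$ changes the bound in (T6) by at most an absolute factor. ∎

*Proof of Corollary 3.* Let $r=\mathcal R(f^*)+\tau$. Every $f\in\mathcal F_r$ satisfies $\mathbb E[|2\eta-1|\,|f-f^*|]\le\tau$. The law of $\eta$ is fixed and has no atom at $1/2$. Hence $\mathbb E|f-f^*|\to0$ and $\sigma(f)\to\sigma_*$, uniformly over $\mathcal F_r$.

The total variation distance between $P_1$ and $P_2$ is $\tau$, so $|u(f)|\le\tau$ for every $f$. Both values $\pm\tau$ are attained in $\mathcal F_r$: use $f^*$ when $W=0$, and $\mathbf 1\{W=a\}$ otherwise, for $a=1$ or $2$. Proposition 1 and Theorem 1 give the result. ∎

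*Proof of Corollary 4.* Take $\beta=\delta$.

**Lower bounds.** Identify two points of $\mathcal X$ with $\{0,1\}$, and let $X=Y$ be uniform on them. Fix $r\in[0,1/2)$.

In the aware scenario, let $A$ be independent of $X$. The optimal $\alpha$-fair risk is $0$. With $b_a=f(1,a)-f(0,a)$, we have
$$1-2\mathcal R(f)=\frac{b_1+b_2}2\le\Big(\frac{b_1^2+b_2^2}2\Big)^{1/2}=\sigma(f).$$
Proposition 1 gives $\Lambda(r;\epsilon_\delta,\epsilon_\delta)\ge(1-2r)\epsilon_\delta$. By Theorem 1, risk $r$ is achievable along a subsequence only if $\rho\ge1-2r$.

In the blind scenario, let $P(X=1\mid A=1)=(1+\alpha)/2$ and $P(X=1\mid A=2)=(1-\alpha)/2$. The classifier $f(X)=X$ is $\alpha$-fair, so the optimal $\alpha$-fair risk is again $0$. With $b=f(1)-f(0)$, we have
$$1-2\mathcal R(f)=b,\qquad u(f)=\alpha b,\qquad\sigma(f)=|b|\sqrt{1-\alpha^2}.$$
Thus $\Lambda(r;\epsilon_\delta,\epsilon_\delta)\ge(1-2r)(\alpha+2\epsilon_\delta\sqrt{1-\alpha^2})$. Risk $r$ is achievable along a subsequence only if $\rho\ge(1-2r)(\rho+2)$, that is, $r\ge1/(2+\rho)$.

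**Upper bounds.** Let $n=\lceil z_\delta\rceil$, and let $\mathcal H$ consist of all classifiers with values in $\{0,1/n,\dots,1\}$. This list does not depend on $P$, and $\epsilon_H=o(\epsilon_\delta)$.

By randomized rounding, every classifier is a mixture of list members within $1/n$ of it in supremum norm. Therefore
$$\Lambda_{\mathcal H}(r)\le\Lambda(r;\epsilon_\delta,\epsilon_\delta)+\bar\sigma\epsilon/n.$$
By Theorem 3, Algorithm 1 achieves risk $r+o(1)$ with probability at least $1-\delta$, uniformly in $P$, provided $\Lambda(r;\epsilon_\delta,\epsilon_\delta)/\alpha$ stays below a constant smaller than $1$.

Let $f_\alpha$ be an optimal $\alpha$-fair classifier. For $b\in[0,1]$, put $f=bf_\alpha+(1-b)/2$. Then
$$\mathcal R(f)\le r_b:=\mathcal R(f_\alpha)+\frac{1-b}2,\qquad|u(f)|\le b\alpha,\qquad\sigma(f)\le b.$$
Proposition 1 gives $\Lambda(r_b;\epsilon_\delta,\epsilon_\delta)\le b(\alpha+2\epsilon_\delta)$. Every $b<\rho/(\rho+2)$ is therefore allowed, which proves the blind upper bound.

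In the aware scenario, put $\zeta=\alpha+\epsilon_\delta$ and consider $(1-\zeta)f+\zeta\mathbf 1\{A=a\}$ for $a=1,2$. Both classifiers have risk at most $r_b+\zeta$ and $\sigma\le b$. One has $u\ge\epsilon_\delta$, and the other has $u\le-\epsilon_\delta$. So for each sign in Proposition 1, one of them makes the positive part vanish. Hence $\Lambda(r_b+\zeta;\epsilon_\delta,\epsilon_\delta)\le b\epsilon_\delta$. Every $b<\min(1,\rho)$ is allowed, which proves the aware upper bound. ∎
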